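# Almost Isometric Embeddings of Minor-Free Metrics in Logarithmic Dimension and Their Application to Tempered Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilbert geometries and their tempered variants have been proposed, on experimental evidence, as low-dimensional hosts for graph distances. We prove dimension guarantees for all graphs that exclude a fixed minor. The main result is an analogue of the Johnson–Lindenstrauss lemma: every $n$-point $K_h$-minor-free metric embeds with distortion $1+\varepsilon$ into a normed space of dimension $C_h\,\varepsilon^{-O(h^2)}\log n$, and hence into a Hilbert geometry of that dimension. For planar graphs the dimension is $\mathrm{poly}(1/\varepsilon)\log n$. The dependence on $n$ is optimal among normed spaces, and the best published distortion in logarithmic dimension was $3+\varepsilon$. We then show that for $t<1$ the host can be fixed in advance: the tempered co-simplex with $O_{h,\varepsilon}(\log n)$ coordinates achieves distortion $1+\varepsilon$. This fails for $t\ge1$, so tempering gives a provable gain.

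## 1 Introduction

The Hilbert simplex geometry is isometric to a polytopal normed space (de la Harpe, 1993), and Nielsen and Sun (2023) found it competitive with Euclidean and hyperbolic geometry for embedding graphs. Amid, Nielsen, Nock and Warmuth (2023) deformed it by a temperature $t$ and reported gains for some $t\neq1$. The model for such work is the theorem that trees embed into the hyperbolic plane with distortion $1+\varepsilon$ (Sarkar, 2011). Two questions remain. Do Hilbert geometries represent graphs far richer than trees, almost exactly and with few parameters per vertex? Does the temperature change what can be represented?

In this paper, we answer both questions positively for graphs excluding a fixed minor. The first leads to a basic problem of metric geometry, studied for graphs by Linial, London and Rabinovich (1995): find the least dimension of a normed space that contains a given $n$-point metric with distortion $D$. General metrics need dimension $\Omega(n)$ for $D<2$ (Arias-de-Reyna and Rodríguez-Piazza, 1992), and a power of $n$ for every fixed $D$ (Matoušek, 1996). Dimension $O(\log n)$ suffices at distortion $1+\varepsilon$ for Euclidean metrics (Johnson and Lindenstrauss, 1984), trees (Linial et al., 1995) and doubling metrics (Neiman, 2016).

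Planar metrics are not covered by these results. They can require distortion $\Omega(\sqrt{\log n})$ in Euclidean space (Newman and Rabinovich, 2003). A recent preprint embeds them into $L_1$ with constant distortion (OpenAI, 2026), but the dimension there must be polynomial in the worst case (Brinkman and Charikar, 2005). Krauthgamer, Lee, Mendel and Naor (2005) embedded $K_h$-minor-free metrics into $\ell_\infty^{O_h(\log n)}$ with distortion $O(h^2)$. Filtser (2024) lowered the distortion to $3+\varepsilon$; see Elkin and Shabat (2026) for other trade-offs. Filtser, Gottlieb and Krauthgamer (2020) asked how many $\ell_\infty$ coordinates distortion $1+\varepsilon$ requires, even for treewidth two. We determine the order of growth in $n$ when the norm may be chosen. To our knowledge, no published result achieves logarithmic dimension for planar metrics at any distortion below $3$, in any norm.

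## 2 Hilbert Distances and Minor-Free Metrics

### 2.1 A Primer on the $t$-Hilbert Distance

**Definitions.** Let $t<2$, and put
$$\omega_t(s)=\log_t e^s=\frac{e^{(1-t)s}-1}{1-t},\qquad \omega_1(s)=s .$$
The $t$-Hilbert distance of a bounded open convex set is $\omega_t$ applied to its Hilbert log cross-ratio distance. On the co-simplex $\tilde\Delta_t^m=\{\tilde p\in\mathbb R_{>0}^m:\sum_i\tilde p_i^{\,2-t}=1\}$ it is
$$\rho_t(\tilde p,\tilde q)=\omega_t\big(\|\log\tilde p-\log\tilde q\|_{\rm var}\big),\qquad \|x\|_{\rm var}=\max_i x_i-\min_i x_i \tag{1}$$
(Amid et al., 2023). Formula (1) is unchanged by rescaling $\tilde p$, so we specify points only up to a positive factor.

**Distortion.** A map $\Phi$ from $(X,d)$ to a space with distance $\rho$ has distortion at most $D$ if, for some $\lambda>0$,
$$\lambda\, d(x,y)/D\le\rho(\Phi(x),\Phi(y))\le\lambda\, d(x,y)\qquad (x,y\in X).$$

### 2.2 Decompositions of Minor-Free Graphs

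Fix $h\ge4$. Let $G$ be a finite connected $K_h$-minor-free graph with positive edge lengths and shortest-path distance $d$. A *$K_h$-minor-free metric* is a set $X$ of $n\ge2$ vertices of such a graph. Planar metrics are included when $h=5$. We write $B(x,r)=\{y\in X:d(x,y)\le r\}$ and $L=\lfloor\log_2n\rfloor$.

In a graph with a linear order $\prec$ on its vertices, $W_q(v)$ denotes the set of $s$ such that some walk from $v$ to $s$ with at most $q$ edges has $s$ as its least vertex.

We use three known results. In each, $c_h$ is a positive integer depending only on $h$.

**(F1) Shortcut partitions** (Chang et al., 2024, Theorem 1.2). For every $\delta>0$, the vertices of $G$ can be partitioned into connected *clusters* of diameter at most $\delta$ with the following property. Let $\check G$ be obtained by contracting the clusters, and let $\check x$ be the cluster of $x$. Any vertices $x,y$ are joined by a shortest path $\pi(x,y)$ such that $\check G$ has a path from $\check x$ to $\check y$ with at most $c_h\lceil d(x,y)/\delta\rceil$ edges, using only clusters that meet $\pi(x,y)$.

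**(F2) Weak colouring numbers** (van den Heuvel et al., 2017). For every $q\ge1$, every $K_h$-minor-free graph, and in particular $\check G$, has an order with $|W_q(v)|\le c_hq^{h-1}$ for all $v$.

**(F3) Partition covers** (Krauthgamer et al., 2005; Filtser, 2024, Theorem 1). For every $r>0$, there are $c_h$ partitions of $X$ into parts of diameter at most $c_hr$ such that each ball $B(x,r)$ lies in a part of one of them.

We also need a version of the known VC-dimension bounds for balls (Chepoi et al., 2007; Bousquet and Thomassé, 2015; Le and Wulff-Nilsen, 2024).

**Lemma 1.** *Given $M$ closed balls in a connected weighted $K_h$-minor-free graph, its vertices realize at most $(M+1)^{h-1}$ patterns of membership in these balls.*

All proofs are in Appendix A.

## 3 Embeddings in Logarithmic Dimension

### 3.1 Normed Spaces and Hilbert Geometries

**Theorem 1.** *For $0<\varepsilon<1$, every $n$-point $K_h$-minor-free metric embeds with distortion at most $1+\varepsilon$ into a normed space of dimension*
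$$m\le C_h\,\varepsilon^{-13h^2}\log n,$$
*where $C_h$ depends only on $h$. The norm has the form $\max_{i\le N}|\phi_i(\cdot)|$ for $N\le\binom n2$ linear functionals $\phi_i$.*

**Corollary 1.** *For every $t<2$, such a metric embeds with distortion at most $1+\varepsilon$ into each of the following, with $m\le C_h'\varepsilon^{-13h^2}\log n$:*

1. *the $t$-Hilbert geometry of a polytope in $\mathbb R^m$;*
2. *an $m$-parameter family in a co-simplex with fewer than $n^2$ coordinates, whose co-densities $\tilde p^{\,2-t}$ form an exponential family.*

The proof has two new ingredients. The first builds a peak around each point out of a bounded number of local increments. These increments are shared among the peaks, so that few of them are active near any one point.

**Lemma 2 (Local increments).** *Let $0<\varepsilon\le1/100$. There is an integer $K=O_h(\varepsilon^{-2h^2})$ with the following property. Let $r>0$, $\delta=\varepsilon r$ and $o\in X$. Then there are a finite rooted tree of depth at most $K$, a 1-Lipschitz function $f_\nu:X\to[0,r]$ for each node $\nu$, and a path from the root for each $u\in X$, such that:*

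*(a) $f_{\rm root}=0$, and $g_\nu:=f_\nu-f_{{\rm parent}(\nu)}\ge0$ for all other nodes;*

*(b) all nodes on the path of $u$ satisfy $f_\nu\le(r-d(u,\cdot))_+$, and its last node satisfies $f_\nu(u)\ge r-7\delta$;*

*(c) every $f_\nu$ is constant on $B(o,3\delta)$;*

*(d) every ball of radius $\delta$ meets the supports of at most $K$ of the functions $g_\nu$.*

The second ingredient is a family of almost orthogonal vectors whose supports have very different lengths. Its essential feature is that the error is controlled by the *shorter* support. The proof uses Šidák's inequality, in the spirit of Gluskin (1989).

**Lemma 3 (Interval code).** *Let $\Sigma$ be a finite set of labels, each with a nonempty integer interval $I(\sigma)\subseteq\{0,\dots,L\}$. Suppose that each interval $I$ carries at most $2^{A|I|}$ labels, where $A\geq1$. Let $0<\gamma<1$ and $M=\lceil32A/\gamma^2\rceil$. There are vectors $e_\sigma\in(\mathbb R^M)^{\{0,\dots,L\}}$, supported on the blocks indexed by $I(\sigma)$, such that*
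$$\tfrac12|I(\sigma)|\le\|e_\sigma\|_2^2\le2|I(\sigma)|,\qquad |\langle e_\sigma,e_\tau\rangle|\le\gamma\min\{|I(\sigma)|,|I(\tau)|\}\quad(\sigma\ne\tau).$$

To prove Theorem 1, we give each increment an interval determined by the number of points near it. Indexing by volume instead of scale is the idea of measured descent (Krauthgamer et al., 2005). The intervals that matter near a given point have bounded overlap. Lemma 3 then lets us store all scales in $O(\log n)$ coordinates and recover the increments by linear functionals, with small error in Lipschitz norm.

### 3.2 The Tempered Co-simplex

The host in Theorem 1 depends on the metric. Below temperature one, a single host suffices.

**Theorem 2.** *For $t<1$ and $\varepsilon>0$, every $n$-point $K_h$-minor-free metric embeds into $(\tilde\Delta_t^m,\rho_t)$ with distortion at most $1+\varepsilon$, where $m\le C(h,\varepsilon)\log n$.*

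Tempering enters through the next lemma: at large distances, $\rho_t$ realizes maxima of products.

**Lemma 4.** *Let $a_i,b_i:X\to[0,\infty)$, $1\le i\le m$, satisfy*
$$a_i(x)b_i(y)\le d(x,y)\qquad(x,y\in X). \tag{2}$$
*Suppose that every pair of distinct points can be ordered as $(u,v)$ so that $a_i(u)b_i(v)\ge d(u,v)/D$ for some $i$. Then, for $t<1$ and $D'>D$, the space $X$ embeds into $\tilde\Delta_t^{2m}$ with distortion at most $D'$.*

The products are built from the next lemma. Its proof treats weakly reachable sets as hubs, following Esperet, Harms and Kupavskii (2022) and Bourneuf and Pilipczuk (2025).

**Lemma 5.** *Let $0<\varepsilon<1$ and $r>0$. The following hold with constants depending only on $h$ and $\varepsilon$.*

*(a) For nonempty $C\subseteq X$ and $M\ge1$, there is a set $N\subseteq C$ of size $O(M)$ such that $d(u,N)<r$ whenever $|B(u,(1-\varepsilon)r)\cap C|\ge|C|/M$.*

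*(b) Every $N\subseteq X$ has a family of $O(\log(|N|+2))$ subsets with the following property. If $z\in N$, $v\in X$ and $d(z,v)\ge r$, then some member $Z$ satisfies $z\in Z$ and $d(v,Z)>(1-\varepsilon)r$.*

### 3.3 Comparing the Geometries

A standard volume argument shows that the order $\log n$ in both theorems is optimal.

**Proposition 1.** *Embedding the $n$-vertex star with distortion $D$ into an $m$-dimensional normed space, or into $\tilde\Delta_t^m$ with $t\le1$, requires $m\ge\log(n-1)/\log(2D+1)$.*

The restriction on the temperature in Theorem 2 is also necessary.

**Proposition 2.** *Let $1\le t<2$ and $D<3/2$. For arbitrarily large $n$, some $n$-point planar metric requires $m=\Omega_D(\log^2n)$ to embed into $\tilde\Delta_t^m$ with distortion $D$.*

| Host | Worst-case dimension |
|---|---|
| Normed space adapted to the metric | $\Theta(\log n)$, with polynomial dependence on $1/\varepsilon$ in the upper bound |
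| Co-simplex, $t<1$ | $\Theta(\log n)$ |
| Co-simplex, $1\le t<2$ | $\Omega(\log^2 n)$ |

*Table 1: Embedding $K_h$-minor-free metrics with distortion $1+\varepsilon$, for fixed $h\ge5$ and $0<\varepsilon<1/2$.*

## 4 Conclusion

Minor-free metrics, like Euclidean ones, embed almost isometrically into normed spaces of dimension $\mathrm{poly}(1/\varepsilon)\log n$. They therefore have low-dimensional representations in Hilbert geometry. On the co-simplex, lowering the temperature below one reduces the order of the required dimension. These are asymptotic statements: the constants are large, and we make no claim about embeddings found by gradient descent.

An open problem is whether the exponent of $1/\varepsilon$ in Theorem 1 can be made independent of $h$.

## A Proofs

**Scales and systems.** Both theorems use the following setup, with parameters $\kappa\ge1$ and $\Gamma\ge2$.

The *scale* of a pair $u\neq v$ is the integer power $r$ of $1+\varepsilon$ with $r\le d(u,v)<(1+\varepsilon)r$. For each scale that occurs, take the $c_h$ partitions of (F3) for radius $\kappa r$. Split the scales into $O(\varepsilon^{-1}\log\Gamma)$ classes, so that distinct scales in a class differ by a factor at least $\Gamma$.

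A *system* consists of one class and one index $i\le c_h$. Its *cells* are the parts of the $i$-th partitions at the scales of that class. Cells of different scales count as different. A cell $C$ of scale $r$ has diameter at most $c_h\kappa r$, and we put $J(C)=\lfloor\log_2|C|\rfloor$. For every point $u$ and scale $r$, some system has a cell of scale $r$ containing $B(u,\kappa r)$.

### Proof of Lemma 1

By the Sauer–Shelah lemma, it suffices to show that no $h$ balls realize all $2^h$ patterns. Suppose that balls with centres $s_i$ and radii $\tau_i$ do. Put $\varphi_i=d(\cdot,s_i)-\tau_i$, and let $V_i$ be the set of vertices at which $i$ is the least index minimizing $\varphi_i$.

The set $V_i$ is nonempty, because some vertex lies in ball $i$ only. Along a shortest path towards $s_i$, each difference $\varphi_i-\varphi_l$ is nonincreasing. Hence $V_i$ is connected and contains $s_i$.

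Take a vertex lying in exactly the balls $i$ and $j$. By the same monotonicity, shortest paths from it to $s_i$ and to $s_j$ stay in $V_i\cup V_j$. So $V_i$ and $V_j$ are adjacent for all $i\ne j$, giving a $K_h$ minor. ∎

### Proof of Lemma 2

**Construction.** We define the functions on all vertices of $G$ and then restrict them to $X$. Apply (F1) with $\delta$, and put $q=c_h\lceil1/\varepsilon\rceil$. Vertices at distance at most $r$ then have a cluster path with at most $q$ edges. Order $\check G$ by (F2) so that all sets $W_{4q}(\cdot)$ have size at most $k=c_h(4q)^{h-1}$.

Fix a vertex $o(s)$ in each cluster $s$, and put
$$N_0=\{x:d(x,o)\le3\delta\},\qquad N(s)=\{x:d(x,s)\le\delta\},\qquad F(s)=N_0\cup\bigcup_{s'\prec s}N(s').$$

Given $u\in X$, let $\psi=r-d(u,\cdot)$, and list $W_{2q}(\check u)$ as $s_1\prec\dots\prec s_p=\check u$. Write $N_i=N(s_i)$, $F_i=F(s_i)$ and $o_i=o(s_i)$ for $i\geq 1$, and $o_0=o$.

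For $0\le i\le p$, let $a_i$ be the largest multiple of $\delta$ not exceeding $(\psi(o_i)-3\delta)_+$. All of $N_i$ lies within $3\delta$ of $o_i$, so
$$\psi-7\delta\le a_i\le\psi_+\quad\text{on }N_i. \tag{3}$$
Define $f_0=(a_0-d(\cdot,N_0))_+$ and, for $i\ge1$,
$$b_i(z)=\min\Big\{a_i,\ \min_{y\in F_i}\big(f_{i-1}(y)+d(y,z)\big)\Big\},$$
$$f_i(x)=\max\Big\{f_{i-1}(x),\ \max_{z\in N_i}\big(b_i(z)-d(z,x)\big)\Big\}.$$

The function $f_i$ depends on $u$ only through the sequence $(a_0,s_1,a_1,\dots,s_i,a_i)$. These sequences, for all $u$ and $i$, are the nodes of the tree, with the empty sequence as root. The depth is at most $k+1$. Each $f_i$ is 1-Lipschitz, and (a) holds by definition. By (3), $0\le f_i\le\psi_+$.

**Proof of (c).** Suppose that a shortest path between $z\in N_i$ and $x$ contains a vertex $y\in F_i$. Then
$$b_i(z)-d(z,x)\le f_{i-1}(y)-d(y,x)\le f_{i-1}(x). \tag{4}$$
In particular, $f_i=f_{i-1}$ on $F_i\supseteq N_0$. Thus $f_i=a_0$ on $N_0$.

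**Proof of (b).** We show by induction that $f_i\ge\psi-7\delta$ on $N_0\cup\dots\cup N_i$. This suffices because $u\in N_p$. The case $i=0$ is (3).

Let $i\ge1$. We first claim that $f_{i-1}(y)\ge\psi(y)-7\delta$ for *every* $y\in F_i$. This is clear if $y\in N_0$ or $d(u,y)>r$. Otherwise $d(y,y')\le\delta$ for some $y'$ in a cluster $s'\prec s_i$.

Applying (F1) to $\pi(u,y)$ and $\pi(y,y')$ gives a walk from $\check u$ to $s'$ with at most $2q$ edges. Its least cluster lies in $W_{2q}(\check u)$, so it is $s_l$ for some $l<i$. This cluster meets $\pi(u,y)$ or $\pi(y,y')$, and in the second case $y\in N_l$. In both cases some vertex $w$ of $\pi(u,y)$ lies in $N_l$. Therefore
$$f_{i-1}(y)\ge\psi(w)-7\delta-d(w,y)=\psi(y)-7\delta,$$
which proves the claim.

Since $\psi$ is 1-Lipschitz, the claim and (3) give $f_i(z)\ge b_i(z)\ge\psi(z)-7\delta$ for $z\in N_i$. This completes the induction.

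**Proof of (d).** At most $1+1/\varepsilon$ nodes have the form $(a_0)$. Consider any other node, ending in $(s_i,a_i)$, and suppose that $f_i(x)>f_{i-1}(x)$ for some $x$ with $d(x,y)\le\delta$.

By (4), there is $z\in N_i$ such that $\pi(x,z)$ avoids $F_i$. Choose $z'\in s_i$ with $d(z,z')\le\delta$. Every vertex within $\delta$ of a vertex outside $F_i$ lies in a cluster $\succeq s_i$. Hence $\pi(y,x)$, $\pi(x,z)$ and $\pi(z,z')$ meet only such clusters, and (F1) gives $s_i\in W_{3q}(\check y)$. For fixed $y$, there are thus at most $k$ choices of $s_i$.

It remains to count the nodes whose last cluster is a given $s$. Put $Y=\{s':s'\preceq s\}$. The cluster list of such a node is $W_{2q}(\check u)\cap Y$, for some $u$ with $s\in W_{2q}(\check u)$. The case $\check u=s$ gives one list, so assume $\check u\succ s$.

For $v\in Y$, let $\lambda_u(v)$ be the least number of edges in a path of $\check G$ from $\check u$ to $v$ that meets $Y$ only at $v$, or $\infty$ if there is none. Cutting a walk at its first visit to $Y$ shows that
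$$W_{2q}(\check u)\cap Y=\bigcup_{v\in Y:\ \lambda_u(v)\le2q}W_{2q-\lambda_u(v)}(v).$$
Every $v$ in this union lies in $W_{4q}(s)$: walk from $s$ back to $\check u$, and then to $v$.

Give length $2q+1$ to the edges of $\check G$ with an endpoint in $Y$, and length $1$ to the others. For $1\le l\le2q$, we have $\lambda_u(v)\le l$ exactly when the new distance from $\check u$ to $v$ is at most $2q+l$. Indeed, a path that visits $Y$ before its end uses at least two long edges. So the list is determined by the membership of $\check u$ in at most $2qk$ balls. By Lemma 1, there are at most $1+(2qk+1)^{h-1}$ lists.

Fix a list. For $1\le l\le1/\varepsilon$, we have $a_j\ge l\delta$ exactly when $d(u,o_j)\le r-(l+3)\delta$. Lemma 1, applied in $G$, leaves at most $((k+1)/\varepsilon+1)^{h-1}$ choices for $(a_0,\dots,a_i)$.

The product of the three counts is $O_h(\varepsilon^{-(h-1)-2h(h-1)})=O_h(\varepsilon^{-2h^2})$. ∎

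### Proof of Lemma 3

Choose the vectors one at a time, in order of nondecreasing interval length. Suppose the next interval $I$ has length $\ell$. Let $e$ have independent $\mathcal N(0,1/M)$ entries in the $M\ell$ coordinates of its blocks, and zeros elsewhere.

Earlier vectors with intervals disjoint from $I$ are orthogonal to $e$. For each $\ell'\le\ell$, at most $2\ell\,2^{A\ell'}$ earlier labels $\tau$ have an interval of length $\ell'$ meeting $I$. For such a label, $\langle e,e_\tau\rangle$ is Gaussian with variance at most $2\ell'/M$. Hence
$$p_\tau:=\Pr\big(|\langle e,e_\tau\rangle|>\gamma\ell'\big)\le2\exp(-\gamma^2M\ell'/4)\le2\exp(-8A\ell').$$
It follows that $\sum_\tau p_\tau\le4\ell\sum_{\ell'\ge1}\exp(-7\ell')\le\ell/100$.

Šidák's inequality (1967) states that centred jointly Gaussian variables satisfy $\Pr(|\xi_i|\le t_i\ \forall i)\ge\prod_i\Pr(|\xi_i|\le t_i)$. So all the inner-product conditions hold with probability at least $\prod_\tau(1-p_\tau)\ge\exp(-\ell/50)$.

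By the chi-square Chernoff bounds, $\|e\|_2^2\notin[\ell/2,2\ell]$ has probability at most $2\exp(-M\ell/16)\le2\exp(-2\ell)$. This is smaller than $\exp(-\ell/50)$, so some $e$ meets all the conditions. ∎

### Proof of Theorem 1

We may assume $\varepsilon\le1/100$ and prove distortion $1+20\varepsilon$. Take $\kappa=3$ and $\Gamma=3c_h/\varepsilon^2$, and fix a system. At scale $r$ we write $\delta=\varepsilon r$. Every smaller scale $r'$ of the system satisfies
$$3c_hr'\le\delta,\qquad r'/\varepsilon\le\delta. \tag{5}$$

**Step 1: a tree for each cell.** For a cell $C$ of scale $r$, choose $o\in C$ maximizing $|B(o,\delta)\cap C|$. Apply Lemma 2, and keep only the root and the paths of the points $u$ with $B(u,3r)\subseteq C$. The resulting tree has two properties.

- **Support.** If $f_\nu(x)\ne0$, then $B(x,2r)\subseteq C$. This follows from Lemma 2(b).
- **Flatness.** If $B(x,\delta)\subseteq C$ and $|B(x,\delta)|>|C|/2$, then every $f_\nu$ is constant on $B(x,\delta)$. Indeed, by the choice of $o$ this ball meets $B(o,\delta)$, so it lies in $B(o,3\delta)$.

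**Step 2: labels.** For a non-root node $\nu$, let $\mu(\nu)$ be the number of $y\in C$ such that $B(y,\delta)$ meets the support of $g_\nu$. Lemma 2(d) gives $\sum_\nu\mu(\nu)\le K|C|$.

Let $\mu^*(\nu)$ be the maximum of $\mu$ over $\nu$ and its descendants. Delete the nodes with $\mu^*(\nu)=0$. Their increments vanish on $X$, so the last function on each path is unchanged. For the remaining non-root nodes, put
$$I(\nu)=\big\{\lfloor\log_2\mu^*(\nu)\rfloor,\dots,J(C)\big\},\qquad\ell(\nu)=|I(\nu)|.$$
The lengths $\ell(\nu)$ are nondecreasing along paths from the root.

At most $K2^\ell$ nodes satisfy $\mu(\nu)\ge2^{J(C)+1-\ell}$. Counting their ancestors, at most $K^22^\ell$ nodes have $\ell(\nu)\le\ell$. We can therefore give the non-root nodes distinct positive integers $\#\nu\le K^22^{\ell(\nu)}$. If $\nu_1,\dots,\nu_i=\nu$ is the path to $\nu$ with the root omitted, the *label* of $\nu$ is
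$$\big(J(C);\ (\ell(\nu_1),\#\nu_1),\dots,(\ell(\nu_i),\#\nu_i)\big).$$

Labels are distinct within a cell, but may repeat in different cells. A label determines its interval. An interval of length $\ell$ carries at most $K(\ell K^22^\ell)^K\le2^{5K^2\ell}$ labels.

For a label $\sigma$, let $P_\sigma$ be the sum of $g_\nu$ over all nodes labelled $\sigma$, in all cells of the system. Let
$$H_\sigma=\sum_\tau P_\tau,$$
where $\tau$ runs over the at most $K$ labels that are initial segments of $\sigma$, including $\sigma$ itself. In each cell, the nodes with these labels form an initial part of a path from the root, so their increments telescope. Thus
$$H_\sigma=\sum_{C:\ J(C)=J}f_C, \tag{6}$$
where $J$ is the first entry of $\sigma$, and $f_C$ is one of the functions $f_\nu$ of the cell $C$, possibly zero.

**Step 3: the functions $H_\sigma$ recover distances.** Let $f^r$ be the sum of the terms of (6) at scale $r$. These terms are nonnegative with disjoint supports, so $f^r$ is their maximum. Hence $f^r$ is 1-Lipschitz with values in $[0,r]$.

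Fix $x\ne y$. The scales $r\le\varepsilon d(x,y)$ contribute at most $2\varepsilon d(x,y)$ in total to $|H_\sigma(x)-H_\sigma(y)|$.

We claim that at most one scale $r>\varepsilon d(x,y)$ has $f^r(x)\ne f^r(y)$. Suppose that $r'<r$ both do. Choose cells $C'$ and $C$ of these scales in (6) whose functions separate $x$ from $y$. We may assume $x\in C'$. By (5), the ball $B(x,\delta)$, with $\delta=\varepsilon r$, contains both $C'$ and $y$. By the support property, it lies in $C$. Since $J(C')=J(C)$, we have $|C'|>|C|/2$. Flatness now gives $f_C(x)=f_C(y)$, a contradiction. Therefore
$$\operatorname{Lip}(H_\sigma)\le1+2\varepsilon. \tag{7}$$

Now let $(u,v)$ have scale $r$, and suppose that the system has a cell $C\supseteq B(u,3r)$ of scale $r$. Let $\sigma$ label the last remaining node on the path of $u$. Both points lie in $C$, so Lemma 2(b) gives $f^r(u)\ge(1-7\varepsilon)r$ and $f^r(v)=0$. By the claim,
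$$H_\sigma(u)-H_\sigma(v)\ge(1-7\varepsilon)r-2\varepsilon d(u,v)\ge(1-10\varepsilon)d(u,v). \tag{8}$$

**Step 4: compression.** Apply Lemma 3 with $A=5K^2$ and $\gamma=\varepsilon^2/(56K^2)$. Define
$$\Phi(x)=\sum_\tau P_\tau(x)\,e_\tau\in\mathbb R^{M(L+1)},\qquad \hat P_\sigma(x)=\frac{\langle e_\sigma,\Phi(x)\rangle}{\|e_\sigma\|_2^2}.$$
Then $\hat P_\sigma-P_\sigma=\sum_\nu\alpha_\nu g_\nu$, summed over the nodes of all cells whose label is not $\sigma$. Here $\alpha_\nu=0$ if $I(\nu)\cap I(\sigma)=\emptyset$, and always
$$|\alpha_\nu|\le2\gamma\min\{1,|I(\nu)|/|I(\sigma)|\}. \tag{9}$$

Fix $x\ne y$, and call $\nu$ *active* if $g_\nu(x)\ne g_\nu(y)$. Each scale has at most $2K$ active nodes. An active node of scale $r$ satisfies $|g_\nu(x)-g_\nu(y)|\le\min\{r,2d(x,y)\}$.

The scales with $\varepsilon r<d(x,y)$ have sum at most $2d(x,y)/\varepsilon$. They therefore contribute at most $8\gamma Kd(x,y)/\varepsilon$ to $\sum_\nu|\alpha_\nu|\,|g_\nu(x)-g_\nu(y)|$.

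Consider the remaining scales, where $y\in B(x,\delta)$. Suppose that such a scale $r$ has an active node $\nu$ with $g_\nu(x)\ne0$. Its cell $C$ is the cell of scale $r$ containing $x$, and $B(x,\delta)\subseteq C$. We have $\mu(\nu)\ge|B(x,\delta)|$ by definition, and $|B(x,\delta)|\le|C|/2$ by flatness. With $\beta_r=\lfloor\log_2|B(x,\delta)|\rfloor$, this gives
$$I(\nu)\subseteq[\beta_r,J(C)],\qquad\beta_r<J(C).$$

By (5), any cell $C'\ni x$ of smaller scale lies in $B(x,\delta)$, so $J(C')\le\beta_r$. The real intervals $[\beta_r,J(C)]$ are thus nondegenerate and have disjoint interiors. Each integer lies in at most two of them, and so in $I(\nu)$ for at most $2K$ of these nodes. The same argument applies to the active nodes with $g_\nu(y)\ne0$.

Consequently, the intervals of the active nodes at the remaining scales cover each integer at most $4K$ times. At most $8K$ of them contain an endpoint of $I(\sigma)$. The others that meet $I(\sigma)$ lie inside it, and have total length at most $4K|I(\sigma)|$. By (9), these scales contribute at most $2\gamma\cdot12K\cdot2d(x,y)$. Altogether,
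$$\operatorname{Lip}(\hat P_\sigma-P_\sigma)\le56\gamma K/\varepsilon=\varepsilon/K .$$

Let $\hat H_\sigma$ be the sum of $\hat P_\tau$ over the initial segments $\tau$ of $\sigma$. It is a linear functional of $\Phi$, and $\operatorname{Lip}(\hat H_\sigma-H_\sigma)\le\varepsilon$.

**Step 5: the norm.** Concatenate the maps of all systems into one map, again called $\Phi$. By (7), (8) and Step 4, each pair $\{u,v\}$ has a linear functional $\phi_{uv}$ with
$$\operatorname{Lip}(\phi_{uv}\circ\Phi)\le1+3\varepsilon,\qquad|\phi_{uv}(\Phi(u)-\Phi(v))|\ge(1-11\varepsilon)d(u,v).$$
Take the seminorm $\max_{u,v}|\phi_{uv}|$ and factor out its kernel. The distortion is at most $(1+3\varepsilon)/(1-11\varepsilon)\le1+20\varepsilon$.

There are $O_h(\varepsilon^{-2})$ systems, and $M=O(K^6\varepsilon^{-4})$. The dimension is therefore $O_h(\varepsilon^{-12h^2-6}\log n)$, and $12h^2+6\le13h^2$. ∎

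### Proof of Corollary 1

Take $\Phi$ and the norm from Theorem 1, applied with $\varepsilon/2$.

For (1), use the open unit ball. A chord through $\lambda\Phi(x)$ and $\lambda\Phi(y)$ has its endpoints at distance $1+O(\lambda)$ from both points. Their Hilbert distance is therefore $(2+O(\lambda))\lambda\|\Phi(x)-\Phi(y)\|$.

For (2), let $\tilde p_\theta$ be proportional to $(e^{\phi_i(\theta)},e^{-\phi_i(\theta)})_{i\le N}$, and send $x$ to $\tilde p_{\lambda\Phi(x)}$. By formula (1), $\rho_t(\tilde p_\theta,\tilde p_{\theta'})=\omega_t(2\|\theta-\theta'\|)$.

Since $\omega_t(s)/s\to1$ as $s\to0$, a small $\lambda>0$ works in both cases. ∎

### Proof of Lemma 4

For $M>0$, put $f_i=\log(1+Ma_i)-\log(1+Mb_i)$. Then
$$\frac{e^{f_i(x)-f_i(y)}}{M^2}=\frac{(1+Ma_i(x))(1+Mb_i(y))}{M^2(1+Mb_i(x))(1+Ma_i(y))}\longrightarrow a_i(x)b_i(y)\qquad(M\to\infty).$$
Indeed, if $a_i(x)b_i(y)>0$, then (2) on the diagonal forces $b_i(x)=a_i(y)=0$. Otherwise the numerator is $O(M)$.

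Send $x$ to the point with logarithmic coordinates $(f(x),-f(x))/(2(1-t))$. By (1), the distance between the images of $x$ and $y$ is $(e^{\|f(x)-f(y)\|_\infty}-1)/(1-t)$. After multiplication by $(1-t)/M^2$, this tends to
$$\max_i\max\{a_i(x)b_i(y),\,a_i(y)b_i(x)\}\in[d(x,y)/D,\ d(x,y)].$$
As $X$ is finite, a large $M$ works. ∎

### Proof of Lemma 5

We first construct sets $S(x),T(x)$ of size at most $k=k(h,\varepsilon)$ such that
$$d(x,y)\le(1-\varepsilon)r\ \Longrightarrow\ S(x)\cap T(y)\ne\emptyset\ \Longrightarrow\ d(x,y)<r. \tag{10}$$
Apply (F1) with $\delta=\varepsilon r/4$ and (F2) with $q=c_h\lceil4/\varepsilon\rceil$. Fix a vertex $o(s)$ in each cluster. Consider the pairs $(s,i)$ with $s\in W_q(\check x)$ and $i$ an integer in $[0,4/\varepsilon]$. Put $(s,i)$ in $S(x)$ if $d(x,o(s))\le i\delta$, and in $T(x)$ if $d(x,o(s))<r-i\delta$.

The second implication is the triangle inequality. For the first, let $s$ be the least cluster on the path from $\check x$ to $\check y$ given by (F1). It lies in $W_q(\check x)\cap W_q(\check y)$ and meets $\pi(x,y)$. So $d(x,o(s))+d(o(s),y)\le r-2\delta$, and we may take $i=\lceil d(x,o(s))/\delta\rceil$.

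(a) Call an element *popular* if it lies in $T(y)$ for at least $|C|/(kM)$ points $y\in C$. There are at most $k^2M$ popular elements. For each of them, put one such point $y$ into $N$. If $u$ satisfies the hypothesis, then by (10) and the pigeonhole principle $S(u)$ contains a popular element. Hence $d(u,N)<r$.

(b) Let $R$ be a uniformly random subset of $U=\bigcup_{z\in N}S(z)$, and put $Z=\{z\in N:S(z)\subseteq R\}$. If $d(z,v)\ge r$, then $S(z)$ and $T(v)$ are disjoint. So the event $\{S(z)\subseteq R,\ T(v)\cap R=\emptyset\}$ has probability at least $4^{-k}$. On this event, (10) shows that $Z$ has the required properties.

The event depends only on $z$ and $T(v)\cap U$, for which there are at most $|N|(k|N|+1)^k$ possibilities. By a union bound, $O(\log(|N|+2))$ independent samples cover them all with positive probability. ∎

### Proof of Theorem 2

Assume $\varepsilon\le1/100$. All constants may depend on $h$ and $\varepsilon$. We construct $O(\log n)$ pairs of functions $(a,b)$ satisfying (2), such that every pair of points of scale $r$, in some order $(u,v)$, has $a(u)b(v)\ge(1-5\varepsilon)r$ for one of them. Lemma 4 then gives distortion $1+O(\varepsilon)$.

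For $0\le j\le L$, let $R_j(x)$ be the least radius such that the ball $B_j(x):=B(x,R_j(x))$ has at least $2^j$ points. Each $R_j$ is 1-Lipschitz. Put $R_{L+1}=\infty$.

Order a pair of scale $r$ so that $|B(u,\varepsilon r)|\ge|B(v,\varepsilon r)|$, and put $w=\lfloor\log_2|B(u,\varepsilon r)|\rfloor$. Call the pair *growing* if $|B(u,25r)|\ge2^{w+1}$, and *stagnant* otherwise.

**Growing pairs.** Use systems with $\kappa=25$ and $\Gamma=50c_h/\varepsilon^2$. Let $C$ be a cell of scale $r$, and let $J=J(C)$. For each $i\ge0$ with $2^i\le J$:

- let $N_i$ be given by Lemma 5(a) for $C$, with radius $2\varepsilon r$ and $M=2^{2^{i+1}}$;
- let $\mathcal Z_i$ be given by Lemma 5(b) for $N_i$, with radius $(1-2\varepsilon)r$.

Then $|\mathcal Z_i|=O(2^i)$. So, for a constant $Q$, the members of $\mathcal Z_i$ can be given distinct *slots* $(j,p)$ with $1\le p\le Q$ and $\lfloor2^{i-1}\rfloor\le J-j<2^i$. Different values of $i$ use different values of $j$, all in $\{1,\dots,L\}$.

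For $Z$ in slot $(j,p)$, put
$$U=\{x:B(x,r)\subseteq C,\ R_j(x)>\varepsilon r\},$$
$$U^+=\{x\in U:d(x,Z)\le2\varepsilon r\},\qquad U^-=\{x\in U:d(x,Z)\ge(1-3\varepsilon)r\}.$$
On $U$ we also have $R_j\le25c_hr$, because $|C|\ge2^j$.

Fix a system and a slot. The sets arising from its cells are separated as follows.

- Within one cell, $d(U^+,U^-)\ge(1-5\varepsilon)r$.
- The sets $U$ of different cells of scale $r$ are more than $r$ apart.
- The sets $U$ of scales $r>r'$ are at least $\varepsilon r-25c_hr'\ge\varepsilon r/2\ge\sqrt{rr'}$ apart, since $R_j$ is 1-Lipschitz.

Let $a=\sqrt{(1-5\varepsilon)r}$ on each $U^+$ of scale $r$, let $b=\sqrt{(1-5\varepsilon)r}$ on each $U^-$ of scale $r$, and let both be zero elsewhere. The three separations give (2). There are $O(L)$ such pairs $(a,b)$ in total.

Let $(u,v)$ be growing, and take a cell $C\supseteq B(u,25r)$ of its scale. Then $J>w$, so $2^i\le J-w<2^{i+1}$ for some $i\ge0$. For this $i$ we have $|B(u,\varepsilon r)|\ge2^w\ge|C|/M$. Hence some $z\in N_i$ satisfies $d(u,z)<2\varepsilon r$, and so $d(z,v)\ge(1-2\varepsilon)r$.

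Some $Z\in\mathcal Z_i$ therefore contains $z$ and satisfies $d(v,Z)\ge(1-3\varepsilon)r$. Its slot has $j>J-2^i\ge w$, so both $R_j(u)$ and $R_j(v)$ exceed $\varepsilon r$. Thus $u\in U^+$ and $v\in U^-$, as required.

**Stagnant pairs.** Here we use prefix-free codes across scales, as do Krauthgamer et al. (2005) and Filtser (2024). Put $Y_j=\{y:R_{j+1}(y)>5R_j(y)\}$, so that $Y_0=X$.

On $Y_j$, write $y\sim y'$ if $B_j(y)$ meets $B_j(y')$. This relation is transitive. Indeed, suppose $y\sim y'\sim y''$, and let $y^*$ have the largest $R_j$ of the three. All three balls lie in $B(y^*,5R_j(y^*))$, which has fewer than $2^{j+1}$ points, so any two of them meet. In the same way, the union of the balls $B_j(y)$ over an equivalence class has fewer than $2^{j+1}$ points.

Let $g=\lceil\log_2(4/\varepsilon)\rceil$, and fix a shift $\tau\in\{0,\dots,g-1\}$. For $j\ge1$, split each class of $Y_j$ into nonempty *shells*, according to the interval $(2^{\tau+gl},2^{\tau+g(l+1)}]$, $l\in\mathbb Z$, that contains $R_j(y)$. For a shell $S$, let $i(S)$ be the largest $i<j$ with $S\cap Y_i\ne\emptyset$, and choose $y_S\in S\cap Y_{i(S)}$.

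The ball $B_{i(S)}(y_S)$ has radius less than $R_j(y_S)/5$. On it, $R_j$ lies between $0.8R_j(y_S)$ and $1.2R_j(y_S)$. Within a class, two such balls can therefore meet only if their shells have consecutive indices $l$, so each point lies in at most two of them. Also $B_{i(S)}(y_S)\subseteq B_j(y_S)$. Summing over the shells of a class gives $\sum_S2^{i(S)}\le2^{j+2}$, and hence
$$\sum_S8^{-(j-i(S))}\le\tfrac14\sum_S2^{-(j-i(S))}\le1.$$
By Kraft's theorem, the shells of the class have a prefix-free code over eight letters with word lengths $j-i(S)$.

Give each point a string with positions $1,\dots,L$. For $y\in S$, write the word of $S$ in positions $j,j-1,\dots,i(S)+1$. No position is written twice, because $y\in Y_{j'}$ with $j'<j$ implies $j'\le i(S)$. Fill the unused positions arbitrarily.

For each shift, position and letter, let $Z$ be the set of points having that letter at that position. If $Z\ne\emptyset$, take $a=\mathbf 1_Z$ and $b=d(\cdot,Z)$. This gives at most $8gL$ pairs, all satisfying (2).

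Let $(u,v)$ be stagnant, and put $j=w$. Then $R_j(u)\le\varepsilon r$ and $R_{j+1}(u)>25r$. So $u\in Y_j$, and $j\ge1$ because $R_1(u)\le2r$. Moreover, $R_j(v)\ge(1-\varepsilon)r$. Otherwise $B_j(u)$ and $B_j(v)$ would be disjoint subsets of $B(u,3r)$, which has fewer than $2^{j+1}$ points.

Every $y$ in $E=B(v,(1-4\varepsilon)r)$ now satisfies
$$3\varepsilon r\le R_j(y)\le4r,\qquad R_{j+1}(y)>22r .$$
Thus $y\in Y_j$. Also $y\sim u$, since both balls lie in $B(u,7r)$.

Choose an integer $l_0$ with $\varepsilon r\le2^{l_0}<2\varepsilon r$, and take the shift $\tau\equiv l_0\pmod g$. For all $y\in E$,
$$R_j(u)\le2^{l_0}<R_j(y)\le2^{l_0+g}.$$
So $E$ lies in one shell, and $u$ lies in another shell of the same class. The two words differ at a position that both occupy. The corresponding set $Z\ni u$ misses $E$, so $a(u)b(v)\ge(1-4\varepsilon)r$. ∎

### Proof of Proposition 1

In a normed space, the $n-1$ leaves have mutual distances in $[s,Ds]$ for some $s>0$. Open balls of radius $s/2$ around them are disjoint and lie in a ball of radius $(D+\frac12)s$. Comparing volumes gives $n-1\le(2D+1)^m$.

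For $t\le1$, the function $\omega_t$ is convex and vanishes at $0$. Hence $s'/s\le\omega_t(s')/\omega_t(s)$ for $s'\ge s>0$, and the same argument applies to the variation norm. ∎

### Proof of Proposition 2

**The graph.** Let $G_0$ be an edge. Form $G_{i+1}$ by replacing each edge $xy$ of $G_i$, of length $2\ell$, by two paths $xay$ and $xby$ with edges of length $\ell$. Call $(a,b)$ a *diagonal of level $i$*. It has $d(a,b)=2\ell$.

In $G_k$, join the ends of every diagonal by $2^k$ new paths $a\,u_p\,v_p\,b$, all of whose edges have length $d(a,b)$. Drawing these paths inside the corresponding quadrilateral keeps the graph planar. The graph has $O(8^k)$ vertices, the old distances are unchanged, and
$$d(u_p,v_{p'})=3d(a,b)\qquad(p\ne p').$$

**The case $t=1$.** Suppose that $F:X\to\mathbb R^m$ satisfies $d/D\le\|F(x)-F(y)\|_{\rm var}\le d$. Subtract $F_1$ from all coordinates, so that $F_1=0$ and each $F_j$ is 1-Lipschitz. Choose $0<\eta<1$ with $2+4\eta<3/D$.

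We use the energy estimate for diamond graphs (Newman and Rabinovich, 2003). The slope of a function on a pair is its increment divided by the distance. By the parallelogram law, the mean squared slope on the edges of $G_{i+1}$ exceeds that of $G_i$ by at least the mean squared slope on the diagonals of level $i$. Summing over levels and coordinates, some diagonal $(a,b)$ has total squared slope at most $m/k$. The set $E$ of coordinates with absolute slope greater than $\eta$ on this diagonal satisfies $|E|\le m/(\eta^2k)$ and $1\notin E$.

Normalize so that $d(a,b)=1$ and $F(a)=0$. Let $c(x)$ be the midpoint of the range of $(F_j(x))_{j\notin E}$, and put $F'_j=F_j-c$. This preserves variation distances. Each $F_j'$ is 1-Lipschitz, since $c(x)-c(y)$ lies between the least and greatest entries of $F(x)-F(y)$.

For $j\notin E$, we have $|F_j'|\le\frac12+\eta$ at all $u_p$ and $v_p$. This holds because each of these points is at distance $1$ from $a$ or $b$, where the coordinates outside $E$ lie in $[-\eta,\eta]$.

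For $j\in E$, we have $|F_j'(v_p)|\le2$. If $2^k>(5/\eta)^{|E|}$, the pigeonhole principle gives $p\ne p'$ with $|F'_j(v_p)-F'_j(v_{p'})|\le\eta$ for all $j\in E$. Since $d(u_p,v_p)\le1$, every entry of $F'(u_p)-F'(v_{p'})$ then has absolute value at most $1+2\eta$. This gives $3/D\le2+4\eta$, a contradiction.

Hence $|E|\ge k/\log_2(5/\eta)$, and $m=\Omega_D(k^2)=\Omega_D(\log^2 n)$.

**The case $t>1$.** Attach a pendant edge of length $R$. Since $\rho_t<1/(t-1)$, the scale factor of any embedding with distortion $D$ satisfies $\lambda\le D/((t-1)R)$. For large $R$, all $\rho_t$-distances between the images of the original vertices are therefore uniformly small. Since $\omega_t(s)/s\to1$ as $s\to0$, their logarithmic coordinates have distortion at most $(D+3/2)/2$ in the variation norm. The case $t=1$ applies. ∎
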